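# Multi-Class Domain Adaptation with Affine Heads: How Many Classes Must the Adversary Compare?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a $K$-class model a domain adversary has to inspect before a small divergence certifies adaptation. The classifiers are affine heads on features of norm at most one, in arbitrary dimension. The order-$r$ divergence compares two domains through all bounded tests of $r$ linear projections. Its *price* is the least multiplier with which it yields a target error bound of the standard form, up to an additive slack $\varepsilon$.

Fix $\varepsilon\le1/8$ and let $K$ be large. Without margins, the price is infinite for $r\le c\sqrt K$ and is $\exp(\Theta(K/r))$ for $C\sqrt K\le r\le cK$. The upper bound is a reduction of the $K$-class disagreement divergence to the $r$-class one. With an inverse-polynomial relative margin $\rho\le K^{-1/2}$ and $r\le cK/\log K$, the logarithm of the price is $K/(r+\sqrt K)$ up to logarithmic factors. For every $\rho\in(0,1/2]$, the least order with price at most $K$ is $\min\{K,\rho^{-2}\}$ up to powers of $\log K$.

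On affine heads, the Multi-Class Scoring Disagreement divergence is built from tests of order two. At relative margin $K^{-1/2}$ it therefore needs a multiplier $\exp(\Omega(\sqrt{K/\log K}))$, whereas its suitably scaled softmax surrogate needs only constants.

## 1 Introduction

Unsupervised domain adaptation (UDA) transfers a classifier from a labeled source distribution to an unlabeled target distribution. The basic guarantee bounds the target error by the source error, a domain divergence, and the error $\lambda$ of the best joint classifier [2], [3]. It was formulated for two classes, while applications have many.

Zhang, Deng, Tang, Zhang and Jia [1] argue that a multi-class divergence should reflect the relations among all $K$ scores. In their view, this is why adversaries made of two classifiers, such as maximum classifier discrepancy (MCD) [5], outperform simpler ones. They introduce the Multi-Class Scoring Disagreement (MCSD) divergence and prove a bound for it under absolute margins. They do not prove that simpler divergences are insufficient. Moreover, their Proposition 3 writes MCSD as a sum of terms that each involve only one class.

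This raises the question of how many classes an adversary must compare at once. We answer it for affine heads and the usual zero-one and relative-margin errors. Without margins, about $\sqrt K$ classes are necessary and sufficient for a finite multiplier, and about $K/\log K$ for a polynomial one. Table 1 summarizes the results. They are worst-case statements about population divergences.

**Table 1.** The price $\Lambda$ of order $r$, for fixed $\varepsilon\le1/8$ and large $K$.

| Margin | Order | $\log\Lambda$ |
|---|---|---|
| $\rho=0$ | $r\le c\sqrt K$ | $\infty$ |
| $\rho=0$ | $C\sqrt K\le r\le cK$ | $\Theta(K/r)$ |
| $K^{-O(1)}\le\rho\le K^{-1/2}$ | $r\le cK/\log K$ | $\widetilde\Theta(K/(r+\sqrt K))$ |
| $0<\rho\le1/2$ | $r\ge C\rho^{-2}\log K$ | $\le0$ |
| small $\rho$, with $K\ge\rho^{-C_\delta}$ | $r\le\rho^{-2+\delta}$ | $\ge\rho^{-2+\delta}$ |

### 1.1 Relations with Existing Works

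#### 1.1.1 Domain Adaptation Theories

The works [1]–[4] each show that a particular divergence suffices. Known failures of alignment exploit a large joint error or a large disagreement divergence [6], or unequal label proportions [7]. We instead quantify the gap between the $K$-class divergence and every divergence of lower order. Our hard instances have small or zero $\lambda$, and those of Theorem 3 also have identical uniform label marginals.

#### 1.1.2 Low-Dimensional Projections

Zaitsev [8] showed that two laws can be far apart although all their one-dimensional projections are close in total variation. Bobkov and Götze [9] bound the Wasserstein distance by its max-sliced version, with an exponent that deteriorates with the dimension. Our estimates are dimension-free, and the rank of the projections may grow with $K$.

#### 1.1.3 Polynomial Approximation

Our starting point is the $\sqrt m$ approximate degree of OR on $m$ bits [10], and its small-error form [11], [12]. The closest earlier results concern distributions on bits that are nearly indistinguishable on any $r$ *coordinates* [13]–[15]. In particular, Huang and Viola [14] obtain for OR the exponent that appears in our Theorems 1 and 2.

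Two steps are new here. The lower bounds must defeat arbitrary linear projections, which can read all coordinates at once. The upper bound must handle the agreement of two argmax rules using only smaller classifiers.

We borrow several further tools:

- Lemma A.1 follows the method of combining exact zeros with Chebyshev damping [11]. Its square root parallels quantum minimum finding [16].
- Lemma B.1 uses the isolation argument of [17].
- Lemma C.2 is a variant of Špalek's dual polynomial [18].
- Hiding bits at random positions is familiar from the pattern matrix method [19].
- Theorem 4 uses Fourier norms [20], together with polynomials and random projections as in margin-based learning [21], [22].

### 1.2 Contributions

- We reduce the $K$-class disagreement divergence to the $r$-class one (Theorem 1). For $r\le cK$, both the threshold on $r$ and the exponent of the multiplier are optimal up to constants (Theorem 2).
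- We lift indistinguishability of bits to indistinguishability of all low-rank projections while keeping a margin (Lemma C.1). This gives the margin rows of Table 1 (Theorems 3–5).
- We separate MCSD, shift-invariant kernels and sliced distances on features from the softmax adversary of MCD (Section 3).

## 2 A Theory of Low-Order Domain Divergences

Proofs are deferred to the appendices. The letters $c,C$ denote positive absolute constants unless stated otherwise, and logarithms are natural.

### 2.1 Learning Setup

Features lie in the unit ball of $\mathbb R^d$ and labels in $[K]=\{1,\dots,K\}$, with $K\ge2$. The source and target distributions are $P$ and $Q$, with feature marginals $P_x$ and $Q_x$. Let $\mathcal F_K$ consist of the scoring functions
$$f_k(x)=\langle w_k,x\rangle+a_k,\qquad |w_k|\le1,\quad |a_k|\le1,\quad k\in[K].$$
Each $f$ ranks the labels by score, breaking ties by an arbitrary fixed order of its own, and $h_f(x)$ is the top label.

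For $\rho\ge0$, call $f$ *$\rho$-correct* at $(x,y)$ if $h_f(x)=y$ and $f_y(x)-f_k(x)\ge\rho$ for all $k\ne y$. Let $\mathcal E^\rho_P(f)$ be the $P$-probability that $f$ is not $\rho$-correct. Thus $\mathcal E_P(h_f)=\mathcal E_P^0(f)$ is the ordinary error. Put
$$\lambda_\rho=\inf_{f\in\mathcal F_K}\big[\mathcal E_P^\rho(f)+\mathcal E_Q^\rho(f)\big].$$
The sum-to-zero constraint of [1] can be imposed by subtracting the mean score and dividing by two. This only halves the margins.

### 2.2 Domain Divergences and Their Price

**Definition 1 (Divergences).** The *$r$-class divergence* is
$$\Delta_r=\sup_{f,f'\in\mathcal F_r}\big|Q_x(h_f\ne h_{f'})-P_x(h_f\ne h_{f'})\big|.$$
The *order-$r$ divergence* is
$$d_r=\sup_{U,g}\big|\mathbb E_{Q_x}g(Ux)-\mathbb E_{P_x}g(Ux)\big|,$$
where $U:\mathbb R^d\to\mathbb R^r$ is linear and $g:\mathbb R^r\to[0,1]$ is measurable.

Equivalently, $d_r$ is the largest total variation distance between projections of rank at most $r$. An $r$-class decision depends on $r-1$ score differences, so $\Delta_r\le d_{2r-2}$. Unlike $d_r$, the divergence $\Delta_r$ is a supremum over a VC class and can be estimated from samples.

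**Definition 2 (Price).** $\Lambda_\varepsilon(K,r,\rho)$ is the least $\Lambda\ge0$ such that
$$\mathcal E_Q(h_f)\le\mathcal E_P^\rho(f)+\Lambda\,d_r+\lambda_\rho+\varepsilon\tag{1}$$
for all $d$, $P$, $Q$ and $f\in\mathcal F_K$. It is $\infty$ if no such $\Lambda$ exists.

The price is non-increasing in $r$ and in $\rho$.

### 2.3 Adaptation Bounds without Margins

**Theorem 1.** Let $0<\varepsilon\le1/3$, $L=\log(1/\varepsilon)$ and $C\sqrt{KL}\le r\le K$. For all $P_x,Q_x$,
$$\Delta_K\le e^{CKL/r}\Delta_r+\varepsilon .$$
Consequently every $f\in\mathcal F_K$ satisfies
$$\mathcal E_Q(h_f)\le\mathcal E_P(h_f)+e^{CKL/r}\Delta_r+\lambda_0+\varepsilon .$$

The next theorem shows that arbitrary tests of $r$ projections do no better.

**Theorem 2.** Let $K\ge4$, $2^{-K/2}\le\varepsilon\le1/3$ and $L=\log(1/\varepsilon)$.

(a) If $1\le r\le c\sqrt{KL}$, then $\Lambda_\varepsilon(K,r,0)=\infty$.

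(b) If $C\sqrt{KL}\le r\le cK$, then $\log\Lambda_\varepsilon(K,r,0)=\Theta(KL/r)$.

Both lower bounds are witnessed by instances with $\mathcal E_P(h_f)=\lambda_0=0$.

By the last sentence, enlarging the coefficients of the source error and of $\lambda_0$ would not help.

### 2.4 Adaptation Bounds with Margins

The instances of Theorem 2 have extremely small margins. A different construction shows that the obstruction survives at margin $K^{-1/2}$.

**Theorem 3.** Let $r\ge1$, $0<\rho\le1$ and $0<\varepsilon\le1/8$. Put
$$N=\min\Big\{\frac K{\log(4K/\varepsilon)},\frac1{\rho^2}\Big\},\qquad D=\Big\lfloor\frac{10^{-5}\,\varepsilon N}{r+\sqrt{\varepsilon N}}\Big\rfloor,$$
and suppose that $D\ge1$. For some integer $K'\in[1/\varepsilon,K]$, there are a source $P$, targets $Q^1,\dots,Q^{K'}$ with a common marginal $Q_x$, and $f^1,\dots,f^{K'}\in\mathcal F_K$ such that:

1. The label is uniform on $[K']$ under $P$ and under each $Q^s$.
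2. $d_r\le2^{-D}$.
3. $\mathcal E^\rho_P(f^s)\le\varepsilon$ and $\mathcal E^\rho_{Q^s}(f^s)\le\varepsilon$ for each $s$.
4. The accuracies of any one classifier on $Q^1,\dots,Q^{K'}$ sum to at most $1$.

In particular, $\Lambda_\varepsilon(K,r,\rho)\ge2^{D-2}$.

The data available to a UDA learner do not depend on $s$. By item 4, every learner therefore does no better than chance on one of these targets, even with unlimited samples.

**Theorem 4.** Let $0<\rho\le1/2$, $0<\varepsilon\le1/3$ and $r_0=\lceil C\rho^{-2}\log(K/\varepsilon)\rceil$.

(a) $\log\Lambda_\varepsilon(K,1,\rho)\le C\sqrt K\,\log(1/\varepsilon)\log\log(8/\rho)$.

(b) $\Lambda_\varepsilon(K,r_0,\rho)\le1$ and $\log\Lambda_\varepsilon(K,1,\rho)\le Cr_0\log(1/\rho)$.

**Corollary 1.** Fix $\varepsilon\in(0,1/8]$ and $\alpha\ge1/2$. Let $K$ be sufficiently large, and let $c,C$ depend on $\varepsilon$ and $\alpha$.

(a) If $K^{-\alpha}\le\rho\le K^{-1/2}$ and $1\le r\le cK/\log K$, then
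$$\frac{cK}{(r+\sqrt K)\log K}\le\log\Lambda_\varepsilon(K,r,\rho)\le\frac{CK\log\log K}{r+\sqrt K}.$$

(b) For $0<\rho\le1/2$, the least order $r^*\ge1$ with price at most $K$ satisfies
$$c\min\Big\{\frac K{\log^2K},\frac{\rho^{-2}}{\log K}\Big\}-\log K\le r^*\le C\min\Big\{\frac K{\log K},\frac{\log K}{\rho^2}\Big\}.$$

## 3 Connecting Theory with Algorithms

Several alignment criteria have order at most two.

**Proposition 1.**

(a) For affine heads of any norm and any ramp parameter, the MCSD divergence of [1] is at most $Kd_2$.

(b) The maximum mean discrepancy (MMD) of a continuous shift-invariant kernel with $k(x,x)=1$ is at most $2d_1$. So is the max-sliced 1-Wasserstein distance between the feature marginals.

(c) For a one-hidden-layer discriminator with activations in $[0,1]$ and a linear output of $\ell_1$ weight $W$, the mean outputs on the two domains differ by at most $Wd_1$.

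Take $\rho=K^{-1/2}$ and a fixed $\varepsilon\le1/8$. By Theorem 3, any of these criteria (with $W$ polynomial in $K$) can replace $d_r$ in (1) only with a multiplier $\exp(\Omega(\sqrt{K/\log K}))$. A feature extractor may thus make the source error, the criterion and $\lambda_\rho$ all small while leaving the target unlearnable. Discriminators with two or more wide hidden layers need not have low order and are not covered.

The softmax adversary behaves differently. Let $p_f=\operatorname{softmax}(\beta f)$ and
$$d_{\rm soft}=\sup_{f,f'\in\mathcal F_K}(\mathbb E_{Q_x}-\mathbb E_{P_x})\tfrac12\|p_f-p_{f'}\|_1 .$$
This is $K/2$ times the $L_1$/MCD surrogate divergence of [1], [5] for the heads $\beta f$. The usual triangle-inequality argument gives the following bound.

**Proposition 2.** If $\rho>0$, $0<\varepsilon<1$ and $\beta=\rho^{-1}\log(4K/\varepsilon)$, then every $f\in\mathcal F_K$ satisfies
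$$\mathcal E_Q(h_f)\le2\big(\mathcal E_P^\rho(f)+d_{\rm soft}+\lambda_\rho\big)+\varepsilon .$$

Apply this to $f^1$ and $Q^2$ from Theorem 3, with $r=2$, $\rho=K^{-1/2}$, $\varepsilon=1/20$ and $K$ large. It gives $d_{\rm soft}\ge0.3$, while the MCSD divergence is $\exp(-\Omega(\sqrt{K/\log K}))$. The softmax normalization couples the classes, and it detects shifts that MCSD misses.

There is no conflict with Theorem 1 of [1]. That theorem forces its absolute-margin error terms to be large on these instances. Our results show that those terms cannot be replaced by the usual relative-margin errors.

## 4 Extension for Very Many Classes

When $K$ is a large power of $1/\rho$, the gradual trade-off of Corollary 1(a) gives way to an abrupt one.

**Theorem 5.** For every $\delta\in(0,1)$ there are $C_\delta,\rho_\delta>0$ with the following property. If $0<\rho\le\rho_\delta$, $K\ge\rho^{-C_\delta}$, $0<\varepsilon\le1/8$ and $1\le r\le\rho^{-2+\delta}$, then
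$$\log\Lambda_\varepsilon(K,r,\rho)\ge\rho^{-2+\delta}.$$

For fixed $\varepsilon$ and $K$ polynomial in $1/\rho$, Theorem 4(b) shows that both occurrences of the exponent $2$ are optimal.

## 5 Conclusion

For affine heads, multi-class adaptation requires an adversary that compares many classes jointly, as the authors of [1] anticipated. Without margins we have found the threshold order and, for $r\le cK$, the exponent of the price, both up to constants. With margins we have found the order needed for a price of at most $K$, up to logarithmic factors.

Two gaps remain. One is the logarithmic gap in Corollary 1. The other is the exact exponent of the price for $r<\rho^{-2}$ when $K$ lies between $\rho^{-2}$ and the power required by Theorem 5.

## Appendix A: Proof of Theorem 1

Write $\|q\|$ for the sum of the absolute coefficients of a polynomial $q$. With $T_\ell$ the Chebyshev polynomial, let
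$$F_\ell(t)=\frac{1-T_\ell(1-2t)}{2\ell^2t}.$$
This polynomial has degree $\ell-1$, and $F_\ell(\sin^2\theta)=\sin^2(\ell\theta)/(\ell\sin\theta)^2$. Hence
$$F_\ell(0)=1,\qquad 0\le F_\ell(t)\le\min\{1,1/(\ell^2t)\}\ \text{ on }(0,1],\qquad\|F_\ell\|\le7^\ell,\tag{2}$$
where the last bound follows from the Chebyshev recurrence.

**Lemma A.1.** For integers $n\ge m\ge1$ there is a polynomial $q$ of degree at most $13\sqrt{nm}$ such that
$$q(0)=1,\qquad\sum_{s=1}^n|q(s/n)|\le2^{-m},\qquad\|q(1-\cdot)\|\le e^{C\sqrt{nm}}.$$

*Proof.* Take $\ell=\lceil e\sqrt{n/m}\rceil\le4\sqrt{n/m}$ and
$$q(t)=F_\ell(t)^{m+2}\prod_{j=1}^m(1-nt/j).$$
Its degree is at most $(m+2)\ell+m\le13\sqrt{nm}$. It vanishes at $s/n$ for $1\le s\le m$. For $m<s\le n$,
$$|q(s/n)|\le\Big(\frac m{e^2s}\Big)^{m+2}\binom{s-1}m\le e^{-m-4}\frac{m^2}{s^2}.$$
These values sum to at most $me^{-m-4}\le2^{-m}$.

The product over $j$ has norm
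$$\binom{n+m}m=\sum_j\binom nj\binom mj\le\sum_j\frac{(nm)^j}{(j!)^2}\le e^{2\sqrt{nm}}.$$
Now use (2), and note that substituting $1-t$ for $t$ costs a factor of at most $2^{\deg q}$. ∎

*Proof of Theorem 1.* Put $m=\lceil\log_2(4/\varepsilon)\rceil$ and $n=\lceil m(54K/r)^2\rceil$. The assumptions on $r$ give $m\le n\le K$ and $\sqrt{nm}=O(KL/r)$. Partition the labels into $n$ nonempty blocks of size at most $2K/n$.

*Approximating agreement.* Fix $f,f'\in\mathcal F_K$ and $x$. Rank the blocks by their top labels under $f$, and let $nt_i$ be the number of blocks ahead of block $i$. The numbers $nt_i$ are a permutation of $0,\dots,n-1$. Define $t_i'$ in the same way from $f'$. Let $e_i\in\{0,1\}$ indicate that $f$ and $f'$ have the same top label within block $i$. Then
$$\mathbb I[h_f=h_{f'}]=\sum_ie_i\,\mathbb I[t_i=0]\,\mathbb I[t_i'=0].$$

Compare this with $\Gamma=\sum_ie_i\,q(t_i)q(t_i')$, where $q$ comes from Lemma A.1. Since $|q|\le1$ on the grid, the terms with $t_i\ne0$ contribute a total error of at most $2^{-m}$. The remaining term also errs by at most $2^{-m}$. Therefore
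$$\big|\Gamma-\mathbb I[h_f=h_{f'}]\big|\le\varepsilon/2.\tag{3}$$

*Realizing $\Gamma$ by $r$-class classifiers.* Expand $\Gamma$ into the functions $e_i(1-t_i)^u(1-t_i')^v$ with $u,v\le13\sqrt{nm}$. The absolute coefficients sum to at most $ne^{2C\sqrt{nm}}=e^{O(KL/r)}$.

Each such function is an average, over uniform $J\in[n]^u$ and $J'\in[n]^v$, of the indicator of the following event: $e_i=1$, no block in $J$ is ahead of $i$ under $f$, and no block in $J'$ is ahead of $i$ under $f'$.

Restrict $f$ to block $i$ and the blocks in $J$. Restrict $f'$ to block $i$ and the blocks in $J'$. Keep the labels of block $i$ common, and rename all other labels so that the two restrictions share none of them. The event above is exactly the event that the two restricted classifiers agree. Together they use at most
$$(26\sqrt{nm}+1)\,\frac{2K}n\le54K\sqrt{m/n}\le r$$
labels. Giving unused labels the score $-3$ and dividing all scores by $3$ places both classifiers in $\mathcal F_r$.

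The probability of the event thus differs between the domains by at most $\Delta_r$. With (3), this proves the first assertion.

For the second, every $f^*\in\mathcal F_K$ satisfies
$$\mathcal E_Q(h_f)\le\mathcal E_Q(h_{f^*})+P_x(h_f\ne h_{f^*})+\Delta_K,$$
and $P_x(h_f\ne h_{f^*})\le\mathcal E_P(h_f)+\mathcal E_P(h_{f^*})$. ∎

## Appendix B: Proof of Theorem 2

Two laws on $\{0,1\}^m$ are *$D$-wise indistinguishable* if their marginals agree on every set of at most $D$ coordinates. For a Boolean function $\Phi$, let $\deg_\varepsilon\Phi$ be the least degree of a polynomial that is pointwise within $\varepsilon$ of $\Phi$. We use two known facts.

**Fact 1** (linear programming duality; see [23, §1.8]). If $\deg_\varepsilon\Phi>D$, there are $D$-wise indistinguishable $\mu,\nu$ with disjoint supports and $\mu(\Phi=1)-\nu(\Phi=1)>2\varepsilon$.

**Fact 2** ([12]; see also [15]). For some $c_0\in(0,1]$, $\deg_\varepsilon\mathrm{OR}_m\ge c_0\sqrt{m\log(1/\varepsilon)}$ whenever $2^{-m}\le\varepsilon\le1/3$.

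For $\Phi=\mathrm{OR}$, Fact 1 gives $\mu(0)=0$ and $\nu(0)>2\varepsilon$.

**Lemma B.1.** Let $\mu,\nu$ be laws on $\{0,1\}^n$ whose marginals on any $r$ or fewer coordinates are within $\eta$ in total variation. For every $\tau>0$ there is a random $R\in(0,n^{-1/2}]^n$, independent of $b$, such that the laws of $x=((2b_i-1)R_i)_i$ under $b\sim\mu$ and $b\sim\nu$ satisfy $d_r\le\eta+\tau$.

*Proof.* Let $R_i=e^{S_i-T}V_i/(2\sqrt n)$, with $S_i$ uniform on $[0,T]$ and $V_i$ uniform on $[1,2]$, all independent. Write $\sigma_i=2b_i-1$.

Fix a linear map $U$ of rank $k\in[1,r]$. Identify its range with $\mathbb R^k$ and call its columns $u_i$. Give each set $I$ that indexes a basis of columns the weight
$$\log|\det(u_i)_{i\in I}|+\sum_{i\in I}S_i .$$

Fix $i$ and all $S_j$ with $j\ne i$. The best weight of a basis containing $i$, minus the best weight of a basis omitting $i$, is infinite or equals $S_i$ plus a constant. It therefore lies in $[-t,t]$ with probability at most $2t/T$. So, outside an event of probability $2nt/T$, the best basis $I$ exceeds every other basis in weight by more than $t$.

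Condition on such an $S$. By Cramer's rule, each $j\notin I$ satisfies
$$e^{S_j}u_j=\sum_{i\in I}c_{ij}e^{S_i}u_i,\qquad|c_{ij}|\le e^{-t}.$$
Thus $Ux$ is a fixed linear image of the vector
$$\Big(\sigma_iV_i+\sum_{j\notin I}c_{ij}\sigma_jV_j\Big)_{i\in I}.$$
Given $b$ and $(V_j)_{j\notin I}$, the vector $(\sigma_iV_i)_{i\in I}$ is uniform on a unit cube, and the sums shift each coordinate by at most $2ne^{-t}$. Deleting the sums changes the law by at most $2rne^{-t}$. What remains depends on $b$ only through $(b_i)_{i\in I}$.

Hence $d_r\le\eta+4rne^{-t}+2nt/T$. Choose $t$ large and then $T$ large. ∎

**Lemma B.2.** Suppose in addition that $n\le K-2$, $\mu(0)=0$ and $\nu(0)>2\varepsilon$. Then $\Lambda_\varepsilon(K,r,0)\ge\varepsilon/\eta$, read as $\infty$ when $\eta=0$.

*Proof.* Let $P_x,Q_x$ be the laws given by Lemma B.1 for $\mu,\nu$. Put $f_k=f_k^*=x_k$ for $k\le n$, put $f_{K-1}=f^*_K=0$, and set all other scores to $-1$. Label both domains by $h_{f^*}$.

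The two classifiers disagree exactly when $b=0$. Hence $\mathcal E_P(h_f)=\lambda_0=0$ and $\mathcal E_Q(h_f)>2\varepsilon$. Inequality (1) gives $\varepsilon\le\Lambda(\eta+\tau)$ for every $\tau>0$. ∎

*Proof of Theorem 2.* For (a), use Facts 1 and 2 with $m=K-2\ge K/2$ and $D=r$. Then apply Lemma B.2 with $\eta=0$.

The upper bound in (b) is Theorem 1 at $\lfloor r/2\rfloor$, because $\Delta_{\lfloor r/2\rfloor}\le d_r$.

For the lower bound, let $c_1=c_0^2/30$ and assume $\sqrt{KL}\le r\le c_1K/5$. Set
$$D=\lfloor c_1KL/r\rfloor,\qquad B=\lceil6r/D\rceil,\qquad m=\lfloor(K-2)/B\rfloor .$$
Then $4L\le D\le r$, $B\le7r/D$ and $m\ge KD/(28r)\ge D$. It follows that $2^{-m}\le\varepsilon$ and $c_0^2mL>D^2$. Facts 1 and 2 give $D$-wise indistinguishable laws on $\{0,1\}^m$ with $\mu(0)=0$ and $\nu(0)>2\varepsilon$.

Write each bit at an independent uniform position in its own block of $B$ positions, and fill the other positions with zeros. The probability of the zero string is unchanged. A fixed set of at most $r$ positions contains more than $D$ of the chosen ones with probability at most
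$$\binom r{D+1}B^{-D-1}\le(e/6)^{D+1}\le2^{-D}.$$
For every other choice of positions, the two laws agree on that set. Lemma B.2 now gives $\Lambda\ge\varepsilon2^D\ge e^{0.4D}$. ∎

## Appendix C: Proof of Theorem 3

Let $n=mB$, and index the standard basis of $\mathbb R^n$ by $[m]\times[B]$. For $A>0$, encode $b\in\{0,1\}^m$ as
$$z=G+A\sum_{i=1}^mb_i\sigma_ie_{i,J_i}.\tag{4}$$
Here $G\sim N(0,I_n)$, the signs $\sigma_i$ and the positions $J_i\in[B]$ are uniform, and all are independent of each other and of $b$. We call the nonzero summands *spikes*.

**Lemma C.1 (Lifting with a margin).** Let $D\ge1$, let $\mu,\nu$ be $D$-wise indistinguishable, and let $B\ge2eA^2(1+r/D)$. For every linear map $U$ of rank at most $r$, the laws of $Uz$ under $\mu$ and $\nu$ are within $2^{-D-1}$ in total variation.

*Proof.* The condition on $B$ persists when $r$ is lowered, so we may assume that $U$ has $r$ orthonormal rows. Its columns $u_\alpha$, $\alpha\in[m]\times[B]$, then satisfy $\sum_\alpha u_\alpha u_\alpha^\top=I_r$. The vector $UG$ has the standard Gaussian density $\gamma$ on $\mathbb R^r$.

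*Expansion.* Define commuting convolution operators
$$H_\alpha p(v)=\tfrac12\big[p(v+Au_\alpha)+p(v-Au_\alpha)\big]-p(v),\qquad L_i=\frac1B\sum_{j=1}^BH_{(i,j)},$$
and let $L_S=\prod_{i\in S}L_i$. Given $b$, the density of $Uz$ is
$$\prod_i(1+b_iL_i)\gamma=\sum_{S\subseteq[m]}\Big(\prod_{i\in S}b_i\Big)L_S\gamma .$$
The terms with $|S|\le D$ have equal means under $\mu$ and $\nu$. The total variation distance is therefore at most
$$\tfrac12\sum_{|S|>D}\|L_S\gamma\|_1.\tag{5}$$

*A single product.* Taylor's formula gives
$$H_\alpha p(v)=\frac{A^2}2\int_{-1}^1(1-|t|)\,\partial^2_{u_\alpha}p(v+tAu_\alpha)\,dt .$$
Put $\partial=\partial_{u_{\alpha_1}}\cdots\partial_{u_{\alpha_k}}$. Averaging translates does not increase the $L^1$ norm, so
$$\|H_{\alpha_1}\cdots H_{\alpha_k}\gamma\|_1\le(A^2/2)^k\|\partial^2\gamma\|_1 .$$
Let $\tilde\gamma$ be the density of $N(0,I_r/2)$. Then $\partial^2\gamma=(\partial\tilde\gamma)*(\partial\tilde\gamma)$. Young's inequality, rescaling and Cauchy–Schwarz give
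$$\|\partial^2\gamma\|_1\le\|\partial\tilde\gamma\|_1^2=2^k\|\partial\gamma\|_1^2\le2^k\int\frac{(\partial\gamma)^2}\gamma .$$
To evaluate the integral, apply $\partial$ in both $s$ and $s'$, at $s=s'=0$, to the identity $\int\gamma(v+s)\gamma(v+s')\gamma(v)^{-1}dv=e^{\langle s,s'\rangle}$. This yields
$$\int\frac{(\partial\gamma)^2}\gamma=\sum_{\pi\in\mathfrak S_k}\prod_{j=1}^k\langle u_{\alpha_j},u_{\alpha_{\pi(j)}}\rangle .\tag{6}$$

*Summation.* Sum (6) over all $k$-tuples $(\alpha_1,\dots,\alpha_k)$. Each cycle of $\pi$ contributes $\operatorname{tr}I_r=r$, so the total is
$$\sum_\pi r^{\#\mathrm{cycles}(\pi)}=r(r+1)\cdots(r+k-1).$$
The quantity (6) is nonnegative for every tuple. A set $S$ of size $k$, with one position chosen in each of its blocks, accounts for $k!$ tuples. For $k>D$ we conclude that
$$\sum_{|S|=k}\|L_S\gamma\|_1\le\Big(\frac{A^2}B\Big)^k\binom{r+k-1}k\le\Big(\frac{eA^2(1+r/k)}B\Big)^k\le2^{-k}.$$
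Substituting into (5) proves the lemma. ∎

**Lemma C.2.** For integers $M\ge2$ and $D\ge1$, there are $D$-wise indistinguishable $\mu,\nu$ on $\{0,1\}^{MD^2}$ such that $\mu(|b|=1)$ and $\nu(|b|=0)$ are both at least $1-4/(M-1)$. Here $|b|$ is the Hamming weight.

*Proof.* Take the nodes $t_0=1$ and $t_j=Mj^2$ for $1\le j\le D$. Lagrange interpolation gives $p(0)=\sum_{j=0}^D\ell_jp(t_j)$ whenever $\deg p\le D$. Here $\ell_0=\prod_{j\ge1}\frac{Mj^2}{Mj^2-1}\ge1$, and for $j\ge1$,
$$|\ell_j|=\frac1{Mj^2-1}\cdot\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le\frac2{(M-1)j^2}.$$

The signed measure $\delta_0-\sum_j\ell_j\delta_{t_j}$ annihilates all such $p$. Its positive and negative parts therefore have equal mass, which is at most $1+4/(M-1)$. Normalize them, and use them as the laws of $|b|$ under $\nu$ and $\mu$ respectively. Given its weight, let $b$ be uniform.

The conditional mean of $\prod_{i\in S}b_i$ is a polynomial of degree $|S|$ in the weight, which proves indistinguishability. The atoms at $0$ and $1$ give the two probabilities. ∎

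*Proof of Theorem 3.* Set
$$A^2=128\log(4K/\varepsilon),\quad M=\lceil1+8/\varepsilon\rceil,\quad m=MD^2,\quad B=\lceil2eA^2(1+r/D)\rceil,$$
and let $n=mB$ and $K'=2n$. We have $M\le9/\varepsilon$, $B\le6A^2(1+r/D)$ and $D(D+r)\le10^{-5}\varepsilon N$. Hence $n\le54\cdot10^{-5}A^2N$, which implies
$$1/\varepsilon\le K'\le K,\qquad A/(40\sqrt n)\ge\rho .$$

*Features.* Take $\mu,\nu$ from Lemma C.2. Draw $b\sim\mu$ in the source and $b\sim\nu$ in the targets, and form $z$ by (4). Draw an independent uniform tag $\tau\in[K']$ and put
$$x=(x',x'')=\frac1{5\sqrt n}\Big(z,\frac A2e_\tau\Big)\in\mathbb R^n\times\mathbb R^{K'}.$$
If $|G|>3\sqrt n$, which has probability at most $e^{-2n}$, replace $x$ by $0$. Since $A\sqrt m\le\sqrt n$, we always have $|x|\le1$.

The tag is independent of $z$ and has the same law in both domains. Conditioning on it and applying Lemma C.1 gives $d_r\le2^{-D-1}+2e^{-2n}\le2^{-D}$. This is item 2.

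*Labels.* Enumerate the signed basis vectors of $\mathbb R^n$ as $v_1,\dots,v_{K'}$. In the source, if $|b|=1$ and the spike is $Av_k$, the label is $k$. Otherwise it is an independent uniform element of $[K']$. Under $Q^s$ the label is $\tau+s$, with indices modulo $K'$.

Item 1 follows by symmetry. Item 4 holds because a prediction equals $\tau+s$ for at most one $s$.

*Classifiers.* Let
$$f_k^s(x)=\tfrac12\big(\langle v_k,x'\rangle+x''_{k-s}\big)\quad(k\le K'),\qquad f^s_k=-1\quad(k>K').$$
The event $\|G\|_\infty>A/8$ has probability at most $2ne^{-A^2/128}\le\varepsilon/4$. Exclude it and the truncation event, and measure scores in units of $1/(10\sqrt n)$.

- If $|b|=1$, the label of the spike scores at least $7A/8$, and every other label scores at most $5A/8$.
- If $b=0$, the label $\tau+s$ scores at least $3A/8$, and every other label scores at most $A/8$.

In both cases the margin is at least $A/(40\sqrt n)\ge\rho$. Each error in item 3 is thus at most $\varepsilon/2+\varepsilon/4+e^{-2n}\le\varepsilon$.

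Finally, items 3 and 4 give $\mathcal E_{Q^2}(h_{f^1})\ge1-\varepsilon$, and $\lambda_\rho\le2\varepsilon$ for the pair $(P,Q^2)$. Inequality (1) forces $\Lambda2^{-D}\ge1-5\varepsilon\ge1/4$. ∎

## Appendix D: Proofs of Theorem 4 and Corollary 1

For $f,f^*\in\mathcal F_K$, let $I(x)$ indicate that both are $\rho$-correct at $(x,y)$ for some $y$.

**Lemma D.1.** Suppose that for every $f,f^*$ there is a function $\Gamma$ with
$$I-\varepsilon/2\le\Gamma\le\mathbb I[h_f=h_{f^*}]+\varepsilon/2\tag{7}$$
and with $|\mathbb E_{Q_x}\Gamma-\mathbb E_{P_x}\Gamma|\le Wd_r$ for all $P_x,Q_x$. Then $\Lambda_\varepsilon(K,r,\rho)\le W$.

*Proof.* We have
$$Q_x(h_f=h_{f^*})\ge\mathbb E_{P_x}I-Wd_r-\varepsilon\ge1-\mathcal E_P^\rho(f)-\mathcal E_P^\rho(f^*)-Wd_r-\varepsilon .$$
Combine this with $\mathcal E_Q(h_f)\le\mathcal E_Q^\rho(f^*)+Q_x(h_f\ne h_{f^*})$ and take the infimum over $f^*$. ∎

If $\Gamma(x)=\int e^{i\langle\xi,x\rangle}d\omega(\xi)$ for a finite complex measure $\omega$, let $\|\Gamma\|_*$ be the total mass of $|\omega|$. This norm is submultiplicative and does not increase under affine substitutions. Each exponential has modulus one and depends on one projection, so
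$$|\mathbb E_{Q_x}\Gamma-\mathbb E_{P_x}\Gamma|\le2\|\Gamma\|_*\,d_1.\tag{8}$$

*Proof of Theorem 4(a).* Let
$$\varphi=\rho^{-1}\,\mathbb I_{[-\rho/2,\,4+\rho/2]}*\mathbb I_{[-\rho/2,\,\rho/2]}.$$
It takes values in $[0,1]$, equals $1$ on $[0,4]$, and vanishes on $(-\infty,-\rho]$. Its Fourier transform is bounded by $\min\{5,\,2/|\xi|,\,4/(\rho\xi^2)\}$, so $\|\varphi\|_*\le C\log(2/\rho)$.

Put $t_k=K^{-1}\sum_{j\ne k}\varphi(f_j-f_k)\in[0,1]$, and define $t_k^*$ in the same way from $f^*$. If $f$ is $\rho$-correct at $(x,k)$, then $t_k=0$. If $j$ labels are ranked ahead of $k$, then $t_k\ge j/K$, because score differences lie in $[-4,4]$.

Take $\ell=\lceil2\sqrt K\rceil$, $m=\lceil\log_2(4/\varepsilon)\rceil$ and
$$\Gamma=\sum_kF_\ell(t_k)^mF_\ell(t_k^*)^m .$$
By (2), $\Gamma\ge I$. A label with $j\ge1$ labels ahead of it has $F_\ell(t_k)^m\le(4j)^{-m}$, and the same holds for $f^*$. Hence $\Gamma\le\mathbb I[h_f=h_{f^*}]+3\cdot4^{-m}$, and (7) holds.

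Also $\|\Gamma\|_*\le K(C\log(2/\rho))^{2\ell m}$. Apply (8) and Lemma D.1. ∎

*Proof of Theorem 4(b).* Let $U$ be an $r_0\times d$ matrix of independent $N(0,1/r_0)$ entries. We use the Johnson–Lindenstrauss estimate (see [21]): for $|u|,|v|\le1$ and $0<t\le1$,
$$\Pr\big(|\langle Uu,Uv\rangle-\langle u,v\rangle|>t\big)\le4e^{-cr_0t^2}.$$
So for each fixed $x$, with probability at least $1-\varepsilon/2$, all $2K$ weight vectors $w$ of $f$ and $f^*$ satisfy
$$|Ux|\le2,\qquad|Uw|\le2,\qquad|\langle Uw,Ux\rangle-\langle w,x\rangle|\le\rho/8.\tag{9}$$

Let $S_U$ be the set of $v\in\mathbb R^{r_0}$ with $|v|\le2$ at which the projected scores $\langle Uw_k,v\rangle+a_k$ of both classifiers put the same label ahead by at least $3\rho/4$. Let $V$ be the ball of radius $\rho/20$ about the origin, and set
$$g_U=\mathbb I_{S_U+V}*\mathbb I_V/\operatorname{vol}V .$$
Then $0\le g_U\le1$, $g_U=1$ on $S_U$, and $g_U=0$ outside $S_U+2V$. Cauchy–Schwarz and Plancherel give
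$$\|g_U\|_*\le\big(\operatorname{vol}(S_U+V)/\operatorname{vol}V\big)^{1/2}\le(60/\rho)^{r_0/2}.$$

Assume (9). If $I(x)=1$, then $Ux\in S_U$. If $g_U(Ux)>0$, then $f$ and $f^*$ put the same label ahead by at least $3\rho/4-2\rho/5-\rho/4>0$. Therefore $\Gamma(x)=\mathbb E_U\,g_U(Ux)$ satisfies (7).

The means of $\Gamma$ on the two domains differ by at most $d_{r_0}$. By (8), they also differ by at most $2(60/\rho)^{r_0/2}d_1$. Apply Lemma D.1. ∎

*Proof of Corollary 1.* In (a) we have $N=K/\log(4K/\varepsilon)$, and the restriction on $r$ ensures $D\ge4$. Theorem 3 gives the lower bound. For the upper bound, use Theorem 1 at $\lfloor r/2\rfloor$ when $r\ge C\sqrt K$, and Theorem 4(a) otherwise.

In (b), the upper bound follows from Theorems 1 and 4(b). If the price is at most $K$, Theorem 3 gives $D\le2+\log_2K$. Thus $N\le C(r+\sqrt N)\log K$, and so $N\le C(r\log K+\log^2K)$. This is the lower bound. ∎

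## Appendix E: Connecting Theory with Algorithms

*Proof of Proposition 1.* By Proposition 3 of [1], the MCSD integrand has the form $K^{-1}\sum_k\phi(f'_k(x),f''_k(x))$ with $0\le\phi\le K$. It is thus a sum of $K$ tests with values in $[0,1]$, each depending on two projections. This proves (a).

By Bochner's theorem, the MMD in (b) is the $L^2$ norm, under a probability measure, of the difference of the two characteristic functions. By (8), that difference is at most $2d_1$. Unit projections take values in $[-1,1]$, where the 1-Wasserstein distance is at most twice the total variation distance. This proves (b).

Part (c) follows by summing over the hidden units. ∎

*Proof of Proposition 2.* Fix $f^*$ and let $t=\frac12\|p_f-p_{f^*}\|_1$. A $\rho$-correct function gives the true label probability at least $1-\varepsilon/4$. An incorrect one gives it probability at most $1/2$.

So $t\le\varepsilon/4$ when both functions are $\rho$-correct, and $t\ge1/2-\varepsilon/4$ when $f^*$ is $\rho$-correct and $h_f$ errs. It follows that
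$$\mathcal E_Q(h_f)\le\mathcal E_Q^\rho(f^*)+2\mathbb E_{Q_x}t+\varepsilon/2,$$
$$\mathbb E_{Q_x}t\le d_{\rm soft}+\mathcal E_P^\rho(f)+\mathcal E_P^\rho(f^*)+\varepsilon/4 .$$
Combine these and take the infimum over $f^*$. ∎

## Appendix F: Proof of Theorem 5

**Fact 3** ([23, Theorem 1.2]). For every $\eta>0$ there is a constant $w$ such that, for all large $m_0$, some DNF $\Phi$ of width at most $w$ on $m_0$ variables has $\deg_{1/2-1/m_0}\Phi=\Omega(m_0^{1-\eta})$.

*Proof of Theorem 5.* All limits are as $\rho\to0$ with $\delta$ fixed. Take $\eta=\delta/4$ and $m_0=\lfloor\rho^{-2+\delta/4}\rfloor$. Facts 1 and 3 give $D$-wise indistinguishable $\mu,\nu$ with
$$\Omega(\rho^{-2+3\delta/4})\le D\le m_0,\qquad\mu(\Phi=1)=1-o(1),\qquad\nu(\Phi=0)=1-o(1).$$
Append the negation of each bit. This preserves indistinguishability and makes $\Phi$ a monotone DNF on $m=2m_0$ bits.

*Features.* Use (4) with $A=\log^2m$ and $B=\lceil4eA^2\rceil$, so that $n=O(m\log^4m)=o(\rho^{-2})$. Put $x=z/(4\sqrt n)$, replaced by $0$ if $|G|>3\sqrt n$. Use $\mu$ for the source and $\nu$ for the target. Since $r\le D$ for small $\rho$, Lemma C.1 gives $d_r\le2^{-D-1}+2e^{-2n}\le2^{-D}$.

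*Classes.* A *candidate* $T$ is a term of $\Phi$ together with a sign and a position for each of its $|T|$ bits. Let $v_T$ be the sum of the corresponding signed basis vectors. There are at most $(2n+1)^w$ candidates, which is at most $K-2$ if $C_\delta=3w$ and $\rho$ is small.

Call $T$ *active* if each of its positions carries a spike of the prescribed sign. Some candidate is active exactly when $\Phi(b)=1$.

Give each candidate its own label in $[K-2]$. Under both $f$ and $f^*$, this label has the unnormalized score
$$\langle v_T,z\rangle-(|T|-\tfrac12)A+\theta_T,$$
with offsets $\theta_T$ chosen below. Label $K-1$ scores $0$ under $f$, label $K$ scores $0$ under $f^*$, and all remaining scores are $-A$.

*Offsets.* Draw the $\theta_T$ as independent exponentials of mean $(\log m)^{3/4}$. With probability $1-o(1)$, all of them are at most $A/4$. In any fixed set of two or more candidates, the gap between the two largest offsets is again exponential with that mean. It exceeds $\kappa=(\log m)^{2/3}$ with probability $1-o(1)$.

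By averaging, we can fix offsets in $[0,A/4]$ with the following property. With source probability $1-o(1)$, some candidate is active, and the largest active offset exceeds every other active offset by at least $\kappa$.

*Margins.* Without the noise $G$, active candidates score $A/2+\theta_T$ and inactive ones score at most $-A/4$. With probability $1-o(1)$, the noise changes each score by at most $w\|G\|_\infty=O(\sqrt{\log m})=o(\kappa)$.

Hence, with source probability $1-o(1)$, the functions $f$ and $f^*$ choose the same candidate with a gap of at least $1$. With target probability $1-o(1)$, they choose $K-1$ and $K$ respectively, again with a gap of at least $1$.

Dividing all scores by $4w\sqrt n$ turns them into members of $\mathcal F_K$ as functions of $x$, and a gap of $1$ becomes a margin of at least $\rho$. Label both domains by $h_{f^*}$. Then $\mathcal E_P^\rho(f)+\lambda_\rho=o(1)$ and $\mathcal E_Q(h_f)=1-o(1)$. Inequality (1) gives $\Lambda\ge2^{D-1}\ge\exp(\rho^{-2+\delta})$ for small $\rho$. ∎
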